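# Mixing Measurements in Matrix Sensing: Optimal Sample Sizes and a Sharp Fourth-Moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the Restricted Isometry Property (RIP) constant of a matrix sensing operator can be lowered by taking linear combinations of existing measurements. The guarantee of Chen & Lavaei (2024) for such mixing assumes a nearly isometric distribution, and its bound always exceeds 3/4, whereas landscape guarantees need a constant below 1/2. We give a different mixing rule that requires no knowledge of the distribution. For $m$ sensing matrices of size $n\times n$ with i.i.d. entries, any mean, and a finite moment of order above four, it attains the Gaussian rate $O(\sqrt{sn/m})$ at every rank $s$. We also prove lower bounds that hold for all mixing matrices at once. For i.i.d. entries $\xi$, mixing reaches the Gaussian sample size if and only if $\mathbf P(|\xi|>v)=O(v^{-4})$. For tail index $\alpha\in(2,4)$ and fixed rank, the optimal sample size has order $n^{4/\alpha}$, and our rule attains it. The upper bound extends to isotropic sensing matrices with dependent entries at the price of one logarithm.

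## 1 Introduction

Matrix sensing is the problem of finding a rank-$r$ matrix $M^*\in\mathbb R^{n\times n}$ from the vector $b=\mathcal A(M^*)$, where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$. For positive semidefinite $M^*$, a standard approach is to run local search on

$$\min_{U\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal A(UU^\top)-b\|^2. \tag{1}$$

Rescaling $\mathcal A$ and $b$ does not change the landscape of (1), so we use the scale-free form of the RIP constant of Recht et al. (2010).

**Definition 1.1** (RIP). Let $\mathcal S_s$ be the set of matrices with rank at most $s$ and unit Frobenius norm. Define

$$\delta_s(\mathcal A)=\inf_{\lambda>0}\ \sup_{X\in\mathcal S_s}\big|\lambda\|\mathcal A(X)\|^2-1\big|.$$

If $\delta_{2r}<1/2$, every second-order critical point of (1) recovers $M^*$ (Zhang, 2021; Bi et al., 2022). Centered i.i.d. sub-Gaussian entries give $\delta_s=O(\sqrt{sn/m})$ (Candès & Plan, 2011). A nonzero mean or a heavy tail can push $\delta_s$ toward 1.

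Chen & Lavaei (2024) proposed to replace $(\mathcal A,b)$ by $(P\mathcal A,Pb)$ for a mixing matrix $P$. They choose $P$ to orthonormalize the sensing matrices, as Jia & Rohe (2015) did in sparse regression, and we call the resulting operator $\widehat{\mathcal A}$. Their main guarantee, Theorem 4.9, concerns nearly isometrically distributed operators with concentrated singular values. For $sn\log n\lesssim m<n^2$, it gives $\delta_s(\mathcal A)\le\delta$ and

$$\delta_s(\widehat{\mathcal A})\le 1-\frac{1-\delta}{\big[1+(1+\epsilon)\sqrt{n^2/m}\big]^2}. \tag{2}$$

The right-hand side exceeds 3/4, and the hypothesis covers only operators that already have a small RIP constant. Their experiments suggest that mixing should produce Gaussian behavior whatever the original distribution.

For i.i.d. entries, we determine exactly when this is true. The benchmark is

$$\delta_s^*(\mathcal A)=\inf_P\delta_s(P\mathcal A),$$

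where $P$ ranges over all matrices with $m$ columns and may depend on $\mathcal A$ in any way. Our results are as follows.

1. An explicit mixing rule replaces (2) by $C\sqrt{sn/m}$ when the entries have any mean and a finite moment of order above four (Corollary 3.6).
2. Mixing reaches the Gaussian sample size precisely when the weak fourth moment is finite (Theorem 4.1). For heavier power-law tails with finite variance, our rule still has the optimal sample size at fixed rank (Theorem 4.2).
3. For isotropic matrices with dependent entries, the rule needs only moments of order $p>2$ and loses one logarithm (Theorem 3.2).

Several lines of work are close to ours. Kabanava et al. (2016) and Huang & Li (2026) prove null space properties for heavy-tailed measurements. These justify convex recovery but do not bound the RIP constant. McRae (2026) studies a regularized landscape under a condition weaker than RIP. Liu (2011) proves RIP with $O(sn\log^6n)$ samples from an orthonormal basis with small operator norms. Tikhomirov (2018) treats sample covariance matrices under $p>2$ moments, which is the case $s=n$. Cahill et al. (2016) study the limits of left multiplication for sparse vectors.

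Boedihardjo (2024), Lucca & Pesenti (2026) and Lin & Lu (2026) estimate injective norms of random tensors, which amounts to the upper RIP inequality at rank one. At fixed rank and accuracy, such estimates offer another route to part of Appendix C. To our knowledge, neither the fourth-moment characterization of $\delta_s^*$ nor the sample size $n^{4/\alpha}$ was known.

Section 2 shows where orthonormalization fails. Section 3 presents the algorithm and its guarantees, and Section 4 gives the matching lower bounds. All proofs are in the appendices.

**Definitions and Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. In terms of singular values,

$$\|X\|_{(s)}=\Big(\sum_{j\le s}\sigma_j(X)^2\Big)^{1/2}=\max_{Z\in\mathcal S_s}\langle X,Z\rangle .$$

A variable $\xi$ has *tail index* $\alpha$ if $v^\alpha\,\mathbf P(|\xi|>v)$ stays between two positive constants for large $v$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $p,q,L$ of Section 3, or on the entry law when that law is fixed.

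## 2 Illustrative Example

Let the entries of each $A_i$ be independent and uniform on $[0,1]$. The all-ones matrix has rank one and is strongly correlated with every $A_i$. Projection onto the span of the $A_i$ therefore keeps a constant fraction of its squared norm, while some coordinate matrix keeps at most a fraction $m/n^2$. An empirical RIP computed from random test matrices is unlikely to detect this direction.

Heavy tails cause a similar problem, since one very large entry aligns a sensing matrix with a coordinate matrix.

**Proposition 2.1.** *Let all entries be i.i.d. copies of a variable $\xi$ with finite variance. As $n\to\infty$, $\delta_1(\widehat{\mathcal A})\to1$ in probability in each of the following cases:*

*(a) $\mathbf E\xi\ne0$ and $m=o(n^2)$.*

*(b) $\xi$ has tail index $\alpha>2$ and $m=o(n^{\min\{2,\,4/(\alpha-2)\}})$.*

The proof is in Appendix A.

Orthonormalization thus needs order $n^2$ measurements for uniform or Poisson entries. It needs at least order $n^{4/3}$ for Student entries with five degrees of freedom. At fixed rank, the rule below needs only $O(n)$ in all three cases.

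## 3 Preconditioning of Matrix Sensing

### 3.1 Preconditioning Algorithm

The rule subtracts measurements in pairs and discards the differences with large norm.

---

**Algorithm 1** Differencing and trimming

**Input:** $A_1,\dots,A_m$, observations $b$, rank $s$, and $\eta\in(0,1/4]$.

1. Set $N=\lfloor m/4\rfloor$ and $Y_i=(A_{2i-1}-A_{2i})/\sqrt2$ for $i\le 2N$.
2. Let $T$ be the $\lceil\eta N\rceil$-th largest of $\|Y_{N+1}\|_{(s)}^2,\dots,\|Y_{2N}\|_{(s)}^2$.
3. Keep the indices $i\le N$ with $\|Y_i\|_{(s)}^2\le T$.
4. **Return** the operator $\widetilde{\mathcal A}$ formed by the kept $Y_i$, with observations $(b_{2i-1}-b_{2i})/\sqrt2$.

---

The mixing matrix has orthonormal rows, so white measurement noise stays white. Both operations have precedents. Chen et al. (2015) use differences to center quadratic measurements, and Feige & Ofek (2005) use trimming to control sparse random matrices.

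Write $Y=Y_1$, and define the quantile

$$T_\eta=\inf\{t:\mathbf P(\|Y\|_{(s)}^2>t)\le\eta\}.$$

### 3.2 Sensing Matrices with Dependent Entries

**Assumption 3.1.** The matrices $A_i$ are i.i.d., and for some $p>2$ and $L\ge1$,

$$\mathbf E|\langle Y,X\rangle|^p\le L^p\|X\|_F^p\qquad\text{for all }X. \tag{3}$$

This places no restriction on the mean of $A_i$. Fix any $q\in(2,4]$ with $q<p$, and let

$$\delta_s^\infty=\sup_{X\in\mathcal S_s}|\mathbf E\langle Y,X\rangle^2-1|.$$

This quantity is zero in the isotropic case, where $\mathrm{vec}(A_1)$ has identity covariance.

**Theorem 3.2.** *Under Assumption 3.1, let $1\le s\le n$ and $m\ge4sn$. With probability at least $1-Cn^{-c}-2e^{-\eta m/48}$,*

$$\delta_s(\widetilde{\mathcal A})\le\delta_s^\infty+L^2(2\eta)^{1-2/p}+C\Big(\frac{sn}m\Big)^{1-2/q}+C\,\frac{T_{\eta/2}\log(en/s)}m .$$

The proof is in Appendix B.

*Remark* 3.3. The bound involves a quantile of one matrix, rather than the maximum over $m$ matrices. For an isotropic law with $\mathbf E\|Y\|_{\rm op}=O(\sqrt n)$, a small constant $\eta$ gives any fixed RIP constant with $O(sn\log(en/s))$ measurements.

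### 3.3 Sensing Matrices with Independent Entries

With i.i.d. entries, the logarithm and the trimming bias both disappear.

**Assumption 3.4.** For an unknown deterministic matrix $A_0$, all entries of the matrices $A_i-A_0$ are i.i.d. copies of a variable $\xi$ with variance one and a finite $p$-th moment, where $p>2$.

By Khintchine's inequality, (3) then holds with $L=C_p(\mathbf E|\xi-\mathbf E\xi|^p)^{1/p}$. Unit variance is only a normalization, because Algorithm 1 commutes with rescaling.

**Theorem 3.5.** *Under Assumption 3.4, let $\eta=1/4$, $1\le s\le n$ and $m\ge4sn$. With probability at least $1-Cn^{-c}$,*

$$\delta_s(\widetilde{\mathcal A})\le C\Big(\frac{sn}m\Big)^{1-2/q}+C\,\frac{T_{1/8}}m .$$

The proof is in Appendix C.

**Corollary 3.6.** *In the setting of Theorem 3.5, each statement holds with probability at least $1-Cn^{-c}$.*

*(a) If $p>4$, then $\delta_s(\widetilde{\mathcal A})\le C\sqrt{sn/m}$.*

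*(b) If $\mathbf P(|\xi|>v)=O(v^{-\alpha})$ with $2<\alpha\le4$, then $\delta_s(\widetilde{\mathcal A})\le\delta$ whenever*

$$m\ge B\big[sn+s(n^2/s)^{2/\alpha}\big],$$

*where $B$ depends only on $\delta>0$ and the law of $\xi$. For $\alpha=4$, the bracket is at most $2sn$.*

The proof is in Appendix D.

*Remark* 3.7. Take $s=2r$ and $\delta<1/2$. Under a finite weak fourth moment, $O(rn)$ measurements suffice for the mixed version of (1) to have no spurious second-order critical points, simultaneously for all positive semidefinite $M^*$ of rank $r$.

## 4 Limits of Preconditioning

We now compare Algorithm 1 with every possible mixing rule. In this section, all entries of the $A_i$ are i.i.d. copies of a fixed nonconstant variable $\xi$. No moment is assumed in advance.

**Theorem 4.1** (Fourth-moment threshold). *The following are equivalent.*

*(a) $\sup_{v>0}v^4\,\mathbf P(|\xi|>v)<\infty$.*

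*(b) For each $\delta>0$ there is $B$ such that, whenever $1\le s\le n$ and $m\ge Bsn$, Algorithm 1 with $\eta=1/4$ gives $\delta_s(\widetilde{\mathcal A})\le\delta$ with probability at least $1-Cn^{-c}$.*

*(c) For some $B\ge1$ and $\delta<1$, the choice $m=\lceil Bn\rceil$ gives $\liminf_{n\to\infty}\mathbf P(\delta_1^*(\mathcal A)\le\delta)>0$.*

**Theorem 4.2** (Heavier tails). *If $\xi$ has tail index $\alpha\in(2,4)$ and $m=o(n^{4/\alpha})$, then $\delta_1^*(\mathcal A)\to1$ in probability.*

Both proofs are in Appendix E.

*Remark* 4.3. We always have $\delta_s^*\ge\delta_1^*$. Also $\delta_s^*=1$ when $m<sn$, since $\mathcal A$ then annihilates a nonzero matrix supported on $s$ rows. For a fixed rank and a fixed target $\delta\in(0,1)$, the sample sizes therefore have the following orders.

| Entry law | Orthonormalization needs at least | Optimal mixing, attained by Algorithm 1 |
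|---|---|---|
| Nonzero mean, finite fourth moment | $n^2$ | $n$ |
| Tail index $4\le\alpha<6$ | $n^{4/(\alpha-2)}$ | $n$ |
| Tail index $2<\alpha<4$ | $n^2$ | $n^{4/\alpha}$ |

## 5 Conclusion

For i.i.d. entries, mixing recovers the Gaussian sample size exactly when the weak fourth moment is finite. Differencing and trimming attain that sample size, and at fixed rank they remain optimal for every tail index above two.

Some questions remain open. For $\alpha<4$, we have not matched Corollary 3.6(b) from below at all growing ranks. We have not determined whether the logarithm in Theorem 3.2 is necessary. Finally, Theorem 3.2 does not remove the anisotropy term $\delta_s^\infty$.

## References

- R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
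- A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- Y. Bi, H. Zhang, J. Lavaei. Local and global linear convergence of general low-rank matrix recovery problems. *AAAI*, 2022.
- M. Boedihardjo. Injective norm of random tensors with independent entries. arXiv:2412.21193, 2024.
- J. Cahill, X. Chen, R. Wang. The gap between the null space property and the restricted isometry property. *Linear Algebra Appl.*, 2016.
- E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- Ying Chen, J. Lavaei. Measurement manipulation of the matrix sensing problem to improve optimization landscape. Preprint, 2024.
- Yuxin Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.
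- U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.
- J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue of random regular graphs. *STOC*, 1989.
- G. Huang, S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.
- J. Jia, K. Rohe. Preconditioning the Lasso for sign consistency. *Electron. J. Stat.*, 2015.
- M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. *Inf. Inference*, 2016.
- Z. Lin, H. Lu. Sharp fiber comparisons for random tensors. arXiv:2610.39389, 2026.
- Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*, 2011.
- K. Lucca, L. Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.
- A. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
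- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.
- Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.*, 2016.
- K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018.
- R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.

## A Proof of Proposition 2.1

For a nonzero operator $\mathcal B$, put

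$$\omega(\mathcal B)=\frac{\min_{\mathcal S_1}\|\mathcal B(X)\|^2}{\max_{\mathcal S_1}\|\mathcal B(X)\|^2}=\frac{1-\delta_1(\mathcal B)}{1+\delta_1(\mathcal B)}.$$

Let $\Pi$ be the orthogonal projection onto the span of the $A_i$, so that $\|\widehat{\mathcal A}(X)\|=\|\Pi X\|_F$. Since $\operatorname{tr}\Pi\le m$, some coordinate matrix has $\|\Pi X\|_F^2\le m/n^2$. Also $\|\Pi X\|_F\ge|\langle A_i,X\rangle|/\|A_i\|_F$ for every $X$. Hence, for each nonzero $A_i$,

$$\omega(\widehat{\mathcal A})\le\frac m{n^2}\cdot\frac{\|A_i\|_F^2}{\|A_i\|_{\rm op}^2}.$$

In case (a), test $A_1$ against the all-ones matrix. By the law of large numbers, the last fraction is at most $\mathbf E\xi^2/(\mathbf E\xi)^2+o_{\mathbf P}(1)$.

In case (b), choose the $A_i$ containing the entry of largest magnitude $v$, breaking ties by position. Then $v^{-2}=O_{\mathbf P}((mn^2)^{-2/\alpha})$. Conditioning on the position and value of this entry can only decrease the second moments of the other entries, so $\|A_i\|_F^2=v^2+O_{\mathbf P}(n^2)$. Since $\|A_i\|_{\rm op}\ge v$,

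$$\omega(\widehat{\mathcal A})\le m/n^2+O_{\mathbf P}(m^{1-2/\alpha}n^{-4/\alpha})\to0.\qquad\square$$

## B Proof of Theorem 3.2

In Appendices B–D we may assume that $n$, and hence $N\ge sn$, is large, by increasing $C$ in the failure probability. For $W=(W_1,\dots,W_N)$ and $k\le N$, define

$$F_k(W)=\max\Big\{\Big\|\sum_iy_iW_i\Big\|_{(s)}:\ \|y\|\le1,\ |\operatorname{supp}y|\le k\Big\}.$$

Equivalently, $F_k(W)^2$ is the maximum of $\sum_{i\in I}\langle W_i,X\rangle^2$ over $X\in\mathcal S_s$ and $|I|\le k$.

We use the convex distance inequality of Talagrand (1995). If $V$ has independent coordinates in $[-K,K]$ and $\mathcal K$ is convex with $\mathbf P(V\in\mathcal K)\ge1/2$, then

$$\mathbf P(\operatorname{dist}(V,\mathcal K)\ge x)\le2e^{-x^2/(16K^2)}. \tag{4}$$

The first lemma follows the truncation scheme of Adamczak et al. (2010).

**Lemma B.1** (Reduction to sparse combinations). *Let $W_1,\dots,W_N$ be i.i.d. and satisfy (3). Put $k=\min\{N,\lceil31L^qsn\rceil\}$ and*

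$$Q(X)=\frac1N\sum_i\langle W_i,X\rangle^2-\mathbf E\langle W_1,X\rangle^2.$$

*With probability at least $1-3e^{-sn}$,*

$$\sup_{\mathcal S_s}|Q|\le C(sn/N)^{1-2/q}+4F_k(W)^2/N.$$

*Proof.* Let $\Delta_j=\sup_{\mathcal S_j}|Q|$. A matrix of rank at most $4s$ is a sum of four orthogonal pieces of rank at most $s$. On the span of any two pieces, $Q$ has norm at most $\Delta_{2s}$. Thus $\Delta_{4s}\le4\Delta_{2s}$.

By Candès & Plan (2011, Lemma 3.1), $\mathcal S_{2s}$ contains a $1/16$-net $\mathcal N$ of size at most $144^{2s(2n+1)}\le e^{30sn}$. For $X,X'\in\mathcal S_{2s}$ we have $|Q(X)-Q(X')|\le2\Delta_{4s}\|X-X'\|_F$. It follows that $\Delta_{2s}\le2\max_{\mathcal N}|Q|$.

Fix $X\in\mathcal N$. Put $x_i=\langle W_i,X\rangle$, $\tau=(N/(sn))^{1/q}$ and $\phi_i=\min\{x_i^2,\tau^2\}$. Then

$$\mathbf E\phi_i^2\le L^q\tau^{4-q},\qquad \mathbf E(x_i^2-\phi_i)\le L^q\tau^{2-q}.$$

Bernstein's inequality gives $|N^{-1}\sum\phi_i-\mathbf E\phi_1|\le C\tau^{2-q}$, except with probability $2e^{-31sn}$.

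The number of indices with $|x_i|>\tau$ has mean at most $L^qsn$. By Chernoff's inequality, it exceeds $k$ with probability at most $e^{-31sn}$. When it is at most $k$, splitting $X$ into two orthogonal pieces of rank at most $s$ gives $\sum(x_i^2-\phi_i)\le2F_k(W)^2$. A union bound over $\mathcal N$ finishes the proof. $\square$

Next we replace $\|\cdot\|_{(s)}^2$ by a smooth function. Let $\varrho=2+\log(n/s)$, let $\|\cdot\|_\varrho$ be the Schatten norm, and set

$$\psi(R)=s^{1-2/\varrho}\|R\|_\varrho^2,\qquad \Phi(S)=\min_R\{\|S-R\|_F^2+\psi(R)\}.$$

**Lemma B.2** (Smooth potential). *The function $\Phi$ is convex, its gradient is 2-Lipschitz, and $\|\nabla\Phi\|_F\le2\sqrt\Phi$. Moreover,*

$$\tfrac12\|S\|_{(s)}^2\le\Phi(S)\le9\|S\|_{(s)}^2,\qquad \Phi(S+H)\le\Phi(S)+\langle\nabla\Phi(S),H\rangle+(\varrho-1)\Phi(H).$$

*Proof.* The function $\Phi$ is a Moreau envelope. At the minimizer $R$ we have $\nabla\Phi(S)=2(S-R)=\nabla\psi(R)$, and the first assertions follow.

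Hölder's inequality gives $\|R\|_{(s)}^2\le\psi(R)$, which yields the lower bound. For the upper bound, take $R$ to be $S$ minus its best rank-$s$ approximation. Then $\psi(R)\le(n/s)^{2/\varrho}\|S\|_{(s)}^2\le e^2\|S\|_{(s)}^2$.

For $\varrho\ge2$, Ball et al. (1994, Theorem 1) give

$$\tfrac12[\psi(R+R')+\psi(R-R')]\le\psi(R)+(\varrho-1)\psi(R').$$

So $t\mapsto\psi(R+tR')-(\varrho-1)t^2\psi(R')$ is concave, and

$$\psi(R+R')\le\psi(R)+\langle\nabla\psi(R),R'\rangle+(\varrho-1)\psi(R').$$

Let $R,R'$ be the minimizers for $S,H$. Using $R+R'$ in the definition of $\Phi(S+H)$ proves the last claim. $\square$

The next lemma is the main estimate. We add the terms of $\sum y_iW_i$ in decreasing order of $|y_i|$ and reject those that raise the potential too much. The rejected terms are then bounded by a fixed fraction of $F_k$ itself. Setting aside large inner products is related to the coloring argument of Tikhomirov (2018).

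**Lemma B.3** (Sequential selection). *Let $W_1,\dots,W_N$ be i.i.d. and satisfy (3). Fix $k\le N$ and put $K=N^{2/(p+q)}$. Each statement holds with probability at least $1-CN^{-c}$.*

*(a) If $\|W_1\|_{(s)}^2\le\Gamma$ almost surely, then $F_k(W)^2\le C[\Gamma\log(en/s)+k(N/k)^{2/q}]$.*

*(b) Suppose the entries of $W_1$ are independent, symmetric and bounded by $K$, and $\mathbf E\|\sum y_iW_i\|_{(s)}^2\le\Gamma$ for all $\|y\|\le1$. Then $F_k(W)^2\le C[\Gamma+k(N/k)^{2/q}]$.*

*Proof.* Put $\gamma=(1+q/p)/2$, $\epsilon=(1-\sqrt\gamma)/4$ and $\kappa=(p/q-1)/4$. Then $\gamma<1$ and $\gamma p/q=1+2\kappa$.

**Step 1: a grid.** Let $\mathcal G$ consist of the vectors $y$ with $\|y\|\le1$ and at most $k$ nonzero entries, each of magnitude $\epsilon N^{-1/2}(1+\epsilon)^l$ for an integer $l\ge0$. Rounding toward zero moves any $k$-sparse vector of the unit ball into $\mathcal G$. The error is $k$-sparse and has norm at most $2\epsilon$.

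If $y\in\mathcal G$ has $j$ nonzero entries, the arithmetic–geometric mean inequality shows that their exponents $l$ sum to at most $Cj\log(eN/j)$. The number of such vectors is therefore at most

$$\binom Nj2^j\binom{j+\lfloor Cj\log(eN/j)\rfloor}{j}\le\big(C(N/j)^{1+\kappa}\big)^j. \tag{5}$$

**Step 2: the selection rule.** Fix $y\in\mathcal G$. List its support as $i_1,\dots,i_\ell$ by decreasing magnitude, breaking ties by index. Put $a_j=|y_{i_j}|$ and $V_j=\operatorname{sign}(y_{i_j})W_{i_j}$, and call $(a_1,\dots,a_\ell)$ the *profile* of $y$.

In case (a), set $\Phi_j=\Phi$ and $B=9\varrho\Gamma$. In case (b), set $B=2N^{2/q}$ and

$$\Phi_j(S)=\mathbf E\,\Phi\Big(S+4\sum_{l>j}a_lW_l'\Big),$$

where the $W'_l$ are fresh independent copies of $W_1$. In both cases $\Phi_\ell=\Phi$, and Jensen's inequality gives $\Phi_j\le\Phi_{j-1}$ and $\|\nabla\Phi_j\|_F\le2\sqrt{\Phi_j}$.

Let $\theta_j=\Lambda L(N/j)^{1/q}$, with a large constant $\Lambda$ chosen in Step 4. Start from $S_0=0$ and define

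$$g_j=\nabla\Phi_j(S_{j-1}),\qquad f_j(V)=\Phi_j(S_{j-1}+a_jV)-\Phi_j(S_{j-1})-a_j\langle g_j,V\rangle.$$

Accept step $j$ if

$$|\langle g_j,V_j\rangle|\le\theta_j\|g_j\|_F\quad\text{and}\quad f_j(V_j)\le\Phi_{j-1}(S_{j-1})-\Phi_j(S_{j-1})+a_j^2B. \tag{6}$$

Set $S_j=S_{j-1}+a_jV_j$ on acceptance, and $S_j=S_{j-1}$ on rejection.

**Step 3: the probability of one rejection.** Condition on $V_1,\dots,V_{j-1}$. By (3), the first test in (6) fails with probability at most $\Lambda^{-p}(j/N)^{p/q}$. In case (a), the second test always passes by Lemma B.2.

In case (b), $f_j$ is convex and nonnegative, with a $2a_j^2$-Lipschitz gradient. Hence $\|\nabla f_j\|_F^2\le4a_j^2f_j$, so $\sqrt{f_j}$ is $a_j$-Lipschitz. Apply (4) to the set $\{f_j\le2\mathbf Ef_j(V_j)\}$ with $x=N^{1/q}$. Since $2/(p+q)<1/q$, we obtain

$$f_j(V_j)\le4\mathbf Ef_j(V_j)+2a_j^2N^{2/q}$$

except with probability $e^{-N^c}$. Convexity, $f_j(0)=0$ and symmetry give

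$$4\mathbf Ef_j(V_j)\le\mathbf Ef_j(4V_j)=\Phi_{j-1}(S_{j-1})-\Phi_j(S_{j-1}).$$

So the second test fails with probability at most $e^{-N^c}$.

In both cases, for large $N$, the conditional rejection probability is at most $2\Lambda^{-p}(j/N)^{p/q}$. In case (b) with $j\le\log^2N$, Hoeffding's inequality for the first test improves this to $e^{-N^c}$.

**Step 4: a union bound over initial segments.** The rejection bound increases with $j$. For fixed $y$, the probability of more than $\gamma j$ rejections in the first $j$ steps is thus at most

$$2^j\big(2\Lambda^{-p}(j/N)^{p/q}\big)^{\gamma j}. \tag{7}$$

In case (a), these steps depend on $y$ only through its $j$ leading entries. Those entries form a vector counted in (5).

In case (b), the steps also depend on the profile. There are at most $(N+1)^{C\log N}$ profiles, which is at most $C^j$ when $j>\log^2N$. For $j\le\log^2N$, there are at most $e^{C\log^3N}$ choices of profile and leading entries. By Step 3, none of them produces a rejection, except with probability $e^{-N^c}$.

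For all other $j$, and for every $j$ in case (a), multiply (7) by the number of choices. With $\Lambda$ large enough, the product is at most $(\frac12(j/N)^\kappa)^j$. These terms sum to at most $CN^{-\kappa}$.

Therefore, with probability at least $1-CN^{-c}$, for every $y\in\mathcal G$ and every $j$, at most $\gamma j$ of the first $j$ steps are rejected. We work on this event.

**Step 5: conclusion.** Since the $a_j$ are nonincreasing, summation by parts gives $\sum_{j\text{ rejected}}a_j^2\le\gamma$. The sum of the rejected terms thus has $\|\cdot\|_{(s)}$-norm at most $\sqrt\gamma F_k(W)$.

Let $H^2=\max_j\Phi_j(S_j)$, so that $\|g_j\|_F\le2H$. Whether step $j$ is accepted or rejected,

$$\Phi_j(S_j)\le\Phi_{j-1}(S_{j-1})+2a_j\theta_jH+a_j^2B.$$

Summing and using Cauchy–Schwarz gives $H^2\le\Phi_0(0)+B+2H(\sum_{j\le k}\theta_j^2)^{1/2}$. Since $q>2$,

$$\|S_\ell\|_{(s)}^2\le2H^2\le C\big[\Phi_0(0)+B+k(N/k)^{2/q}\big].$$

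Here $\Phi_0(0)=0$ in case (a). In case (b), $\Phi_0(0)\le144\Gamma$ and $B\le2k(N/k)^{2/q}$. Finally, Step 1 gives

$$F_k(W)\le\max_{y\in\mathcal G}\|S_\ell\|_{(s)}+(\sqrt\gamma+2\epsilon)F_k(W),$$

and $\sqrt\gamma+2\epsilon<1$. $\square$

*Proof of Theorem 3.2.* Binomial Chernoff bounds show that

$$T_{2\eta}\le T\le T_{\eta/2} \tag{8}$$

except with probability $2e^{-\eta N/6}\le2e^{-\eta m/48}$. Condition on such a value of $T$, which is independent of $Y_1,\dots,Y_N$.

Put $\chi_i=\mathbf 1\{\|Y_i\|_{(s)}^2\le T\}$ and $W_i=\chi_iY_i$. These matrices are i.i.d. and satisfy (3), and $\|\widetilde{\mathcal A}(X)\|^2=\sum_{i\le N}\langle W_i,X\rangle^2$. By Hölder's inequality, for $X\in\mathcal S_s$,

$$0\le\mathbf E\langle Y,X\rangle^2-\mathbf E\langle W_1,X\rangle^2\le L^2(2\eta)^{1-2/p}.$$

Now apply Lemma B.1, and Lemma B.3(a) with $\Gamma=T$. For the value of $k$ in Lemma B.1, $k(N/k)^{2/q}\le CN(sn/N)^{1-2/q}$. $\square$

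## C Proof of Theorem 3.5

**Lemma C.1** (One combination). *Let all entries of $W_1,\dots,W_N$ be i.i.d. and symmetric, with variance at most one, $p$-th absolute moment at most $L^p$, and magnitude at most $u$, where $u\ge\sqrt n$. Then $\mathbf E\|\sum y_iW_i\|_{\rm op}^2\le Cu^2$ whenever $\|y\|\le1$.*

*Proof.* For a square matrix with centered i.i.d. entries, the expected squared operator norm is at most a universal constant times the expected largest squared row norm (Seginer, 2000, Theorem 1.1). It thus suffices to bound the rows of $\sum y_iW_i$.

Split each entry of each $W_i$ at magnitude $u/\log n$. A row of the sum becomes $R'+R''$, with $R'$ coming from the smaller entries. The norm $\|R'\|$ is a convex 1-Lipschitz function of those entries, and $\mathbf E\|R'\|^2\le n$. By (4),

$$\mathbf P(\|R'\|>\sqrt{2n}+zu)\le2e^{-z^2\log^2n/16}.$$

For independent centered vectors with norms at most $u$ and total variance at most $v$, the sum has norm at least $zu$ with probability at most $2(ev/(zu^2))^z$ (Pinelis, 1994, Theorem 3.4). The total variance of $R''$ is at most $nL^p(u/\log n)^{2-p}\le u^2n^{-c}$. Thus

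$$\mathbf P(\|R''\|\ge zu)\le2n^{-cz}\qquad(z\ge e).$$

Take a union bound over the $n$ rows and integrate in $z$. $\square$

The expectation form of the next lemma is due to Lucca & Pesenti (2026, Theorem 1.4). We need a high-probability form, and prove it by the light–heavy method of Kahn and Szemerédi (Friedman et al., 1989).

**Lemma C.2** (Sparse arrays). *Fix $\beta>0$. Let $D_{ijl}$, for $i,j,l\le N$, be independent and symmetric, with $|D_{ijl}|\le1$ and $\mathbf P(D_{ijl}\ne0)\le N^{-1-3\beta}$. With probability at least $1-C_\beta/N$, we have $|\sum D_{ijl}x_iy_jz_l|\le C_\beta$ for all unit vectors $x,y,z$.*

*Proof.* Constants in this proof depend on $\beta$. At the cost of a factor two, restrict $x,y,z$ to a $1/6$-net of the sphere of size at most $13^N$.

Call a triple *light* if $|x_iy_jz_l|\le1/N$. The light terms are bounded by $1/N$ and have total variance at most $1/N$. By Bernstein's inequality, their sum has magnitude at most 10 throughout the net, except with probability $2e^{-N}$.

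For the other terms, consider a box $I\times J\times J'$ with side cardinalities $d_1\ge d_2\ge d_3\ge1$ in some order. Let $E$ be its number of nonzero entries. A sum of independent indicators with mean at most $\bar E$ is at least $w$ with probability at most $(e\bar E/w)^w$. At most $N^{3d_1}$ boxes have largest side $d_1$. So, except with probability $C/N$, every box satisfies

$$E\le eN^{-1-2\beta}d_1d_2d_3+Cd_1.$$

Replace the largest side by the full index set and take the union bound over the other two sides only. This gives $E\le eN^{-2\beta}d_2d_3+Cd_2$ in the same way. Combining the two bounds with $\min\{a,b\}\le\sqrt{ab}$,

$$E\le C\big(N^{-1-2\beta}d_1d_2d_3+N^{-\beta}\sqrt{d_1d_2d_3}+d_2\big). \tag{9}$$

For dyadic $\lambda\le1$, let $I_\lambda=\{i:\lambda/2<|x_i|\le\lambda\}$. Define $J_\mu$ from $y$ and $J'_\nu$ from $z$ likewise. The non-light terms total at most $\sum\lambda\mu\nu E(I_\lambda\times J_\mu\times J'_\nu)$, summed over the $O(\log^3N)$ boxes with $\lambda\mu\nu>1/N$.

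Each such box has $d_1d_2d_3\le64(\lambda\mu\nu)^{-2}$. The first two terms of (9) therefore contribute $O(N^{-\beta}\log^3N)$ in total.

Finally, $d_2$ is at most the sum of the three pairwise minima of the side cardinalities. Write $x^*,y^*$ for the decreasing rearrangements of $|x|,|y|$. Then

$$\sum_{\lambda,\mu,\nu}\lambda\mu\nu\min\{|I_\lambda|,|J_\mu|\}\le2\sum_{h\ge1}\Big(\sum_{|I_\lambda|\ge h}\lambda\Big)\Big(\sum_{|J_\mu|\ge h}\mu\Big)\le32\sum_hx_h^*y_h^*\le32.$$

The other two pairs are bounded in the same way. $\square$

*Proof of Theorem 3.5.* Condition on $T$ satisfying (8), and define $\chi_i,W_i$ as in Appendix B. Then $\mathbf P(\chi_1=1)\ge1/2$ and $T\le T_{1/8}$. The entries of $Y$ are i.i.d. and symmetric with variance one.

**Trimming preserves isotropy.** The law of $W_1$ is invariant under permutations and sign changes of rows and columns. Hence $\mathbf E\langle W_1,X\rangle^2=c_0\|X\|_F^2$, where

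$$c_0=n^{-2}\,\mathbf E[\chi_1\|Y\|_F^2]\ge\tfrac12-\mathbf E\big|n^{-2}\|Y\|_F^2-1\big|.$$

Truncating the entries at $n^{1/4}$ bounds the last expectation by $n^{-1/2}+2L^pn^{-(p-2)/4}$. So $c_0\ge1/4$ for large $n$.

Put $t=T+sn$ and $u=\sqrt{t/s}\ge\sqrt n$. By Lemma B.1, it now suffices to prove

$$F_k(W)^2\le C[t+k(N/k)^{2/q}]. \tag{10}$$

A matrix with $s$ nonzero entries has rank at most $s$. So the squares of any $s$ entries of $Y_i$ sum to at most $\|Y_i\|_{(s)}^2$. If $\chi_i=1$, fewer than $s$ entries can exceed $u$ in magnitude, and therefore

$$\sum_{j,l}(Y_i)_{jl}^2\,\mathbf 1\{|(Y_i)_{jl}|>u\}\le t. \tag{11}$$

With $K=N^{2/(p+q)}$, split $Y_i=Y_i^{(1)}+Y_i^{(2)}+Y_i^{(3)}$ according to whether an entry's magnitude lies in $[0,K]$, $(K,u]$ or $(\max\{K,u\},\infty)$. The middle range may be empty. Then

$$F_k(W)\le F_k(Y^{(1)})+F_k(Y^{(2)})+F_k(\chi Y^{(3)}).$$

An entry exceeds $K$ in magnitude with probability at most $L^pK^{-p}\le N^{-1-3\beta}$, for some $\beta=\beta(p,q)>0$.

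**Large entries.** By a union bound, with probability at least $1-C/N$, each position $(j,l)$ lies in the support of at most $C$ of the matrices $Y_i^{(3)}$. Cauchy–Schwarz and (11) then give

$$\sum_i\chi_i\langle Y_i^{(3)},X\rangle^2\le t\sum_i\sum_{(j,l)\in\operatorname{supp}Y_i^{(3)}}X_{jl}^2\le Ct\|X\|_F^2.$$

**Middle entries.** Apply Lemma C.2 to the array $Y^{(2)}/u$, padded with zeros. Since $\|\cdot\|_{(s)}^2\le s\|\cdot\|_{\rm op}^2$, we get $F_k(Y^{(2)})^2\le Csu^2=Ct$.

**Small entries.** Let $U$ be the sum of the squared entries of $Y$ with magnitude in $(u,K]$. By (11), $\mathbf P(U\le t)\ge1/2$. Also $\operatorname{Var}U\le K^2\mathbf EU$. Chebyshev's inequality gives $\mathbf EU\le t+\sqrt{2K^2\mathbf EU}$, and so $\mathbf EU\le2t+2K^2$.

Apply Lemma C.1 to the entries of magnitude at most $\min\{u,K\}$, and bound the rest of $Y^{(1)}$ in Frobenius norm. For $\|y\|\le1$,

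$$\mathbf E\Big\|\sum_iy_iY_i^{(1)}\Big\|_{(s)}^2\le Csu^2+2\mathbf EU\le C(t+K^2).$$

By symmetry $Y_i^{(1)}=\mathbf E[Y_i\mid Y_i^{(1)}]$, so these matrices satisfy (3). Lemma B.3(b) applies with $\Gamma=C(t+K^2)$. Since $K^2\le N^{2/q}\le k(N/k)^{2/q}$, this proves (10). $\square$

## D Proof of Corollary 3.6

Suppose $\mathbf P(|\xi|>v)=O(v^{-\alpha})$ with $2<\alpha\le4$. The entries of $Y$ obey the same tail bound. Split them at magnitude $u$, where $u^2=n+(n^2/s)^{2/\alpha}$. Use Lemma C.1 for the smaller entries and the Frobenius norm for the larger ones:

$$\mathbf E\|Y\|_{(s)}^2\le Csu^2+Cn^2u^{2-\alpha}\le Csu^2.$$

Markov's inequality gives $T_{1/8}\le Csu^2$, and Theorem 3.5 yields (b).

If $p>4$, take $\alpha=q=4$. Then $T_{1/8}\le Csn$, which yields (a). $\square$

## E Proofs of Theorems 4.1 and 4.2

The matrices $e_j(e_{2l-1}-e_{2l})^\top/\sqrt2$ are orthonormal and have rank one. There are $n'=n\lfloor n/2\rfloor$ of them. Let $Z\in\mathbb R^{m\times n'}$ have their images under $\mathcal A$ as columns. Its entries are i.i.d. copies of the symmetric variable $\zeta=(\xi-\xi')/\sqrt2$, where $\xi'$ is an independent copy of $\xi$. Symmetrization preserves both the tail index and the finiteness or infiniteness of weak moments.

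If $P\mathcal A=0$, then $\delta_1(P\mathcal A)=1$. Otherwise we normalize $P$ so that $\max_{\mathcal S_1}\|P\mathcal A(X)\|=1$. With $\omega$ as in Appendix A, every column $z$ of $Z$ then satisfies

$$\omega(P\mathcal A)\le\|Pz\|^2\le1. \tag{12}$$

In this appendix, put $K=\sqrt m/\log^2m$ and call an entry of $Z$ *large* if its magnitude exceeds $K$. Row $i$ *owns* a column if that column has exactly one large entry and it lies in row $i$.

**Lemma E.1** (Obstruction to all mixing matrices). *Let $n\to\infty$ with $n\le m=o(n^2)$. Suppose that, for fixed $p>2$ and $D$,*

$$\mathbf P(|\zeta|>v)\le Dv^{-p}\qquad(0<v\le\sqrt m).$$

*The law of $\zeta$ may depend on $n$. Using only the positions and values of the large entries, choose a set $J_i$ of columns owned by each row $i$. For $t>0$, put*

$$J=\bigcup_iJ_i,\qquad I=\Big\{i:\sum_{l\in J_i}Z_{il}^2<t\Big\}.$$

*With probability $1-o(1)$, every normalized $P$ satisfies*

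$$\omega(P\mathcal A)\le C_{p,D}\Big(\frac{m+|J|}t+|I|\,\|P\|_{\rm op}^2\Big).$$

*Proof.* An entry is large with probability $o(1/m)$. So, with probability $1-o(1)$, at least $m$ columns have no large entry. Let $Z_0$ consist of the first $m$ of them. Write the submatrix with columns in $J$ as $Z_J=G+E$, where $G$ holds the large entries.

Condition on the large entries. The remaining entries are independent, symmetric, bounded by $K$, and have variance at most $C$. A $d_1\times d_2$ matrix of this kind has operator norm at most $C\sqrt{d_1+d_2}+x$, except with probability $(d_1+d_2)e^{-cx^2/K^2}$ (Bandeira & van Handel, 2016, Corollary 3.12). Taking $x=\sqrt m$, with probability $1-o(1)$,

$$\|Z_0\|_{\rm op}^2\le Cm,\qquad\|E\|_{\rm op}^2\le C(m+|J|).$$

This event does not involve $P$.

By (12), $m\,\omega(P\mathcal A)\le\|PZ_0\|_F^2\le Cm\|P\|_F^2$, so $\omega(P\mathcal A)\le C\|P\|_F^2$. Each column of $G$ has a single nonzero entry. Using (12) again,

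$$t\sum_{i\notin I}\|Pe_i\|^2\le\|PG\|_F^2\le2\|PZ_J\|_F^2+2\|PE\|_F^2\le C(m+|J|)(1+\|P\|_F^2).$$

Consequently,

$$\|P\|_F^2\le|I|\,\|P\|_{\rm op}^2+\frac{C(m+|J|)}t\,(1+\|P\|_F^2).$$

If $C(m+|J|)/t\le1/2$, rearranging proves the claim. Otherwise it follows from $\omega\le1$. $\square$

*Proof of Theorem 4.2.* Adding measurements cannot increase $\delta_1^*$, so assume $m\ge n$. Lemma E.1 applies with $p=\alpha$.

For $1\le j\le\lceil3\log n\rceil$, set $v_j=c_1(n^2/j)^{1/\alpha}$. For large $n$, all these values exceed $K$. The number of columns owned by row $i$ with $|Z_{il}|>v_j$ is binomial, with mean at least $\frac12n'\,\mathbf P(|\zeta|>v_j)$. Choose $c_1$ so small that this mean is at least $8j$. The number is then below $j$ with probability at most $e^{-j}$.

For each row, take the least $j$ for which the number is at least $j$, and let $J_i$ consist of $j$ such columns. If there is no such $j$, let $J_i$ be empty. Then $\mathbf E|J_i|\le\sum_{j\ge0}e^{-j}<2$.

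With probability at least $1-mn^{-3}$, every $J_i$ is nonempty. In that case, since $\alpha>2$,

$$\sum_{l\in J_i}Z_{il}^2\ge jv_j^2\ge c_1^2n^{4/\alpha}=:t$$

for every row, and $I$ is empty. Lemma E.1 gives $\sup_P\omega(P\mathcal A)=O_{\mathbf P}(m/n^{4/\alpha})\to0$. $\square$

*Proof of Theorem 4.1.* Corollary 3.6(b) shows that (a) implies (b), and (b) clearly implies (c).

Suppose (a) fails. Fix $B\ge1$ and let $m=\lceil Bn\rceil$. We find a sequence of dimensions along which $\sup_P\omega(P\mathcal A)\to0$ in probability, which rules out (c).

In both cases below we choose a level $v$ with $v^2/m\to\infty$, and take $t=v^2$. We let $J_i$ be one column owned by row $i$ with $|Z_{il}|>v$, or the empty set if there is none. Under the tail hypothesis of Lemma E.1,

$$|J|\le m,\qquad \mathbf E|I|\le m\exp\big(-cn^2\,\mathbf P(|\zeta|>v)\big). \tag{13}$$

**Case 1: $\sup_vv^3\,\mathbf P(|\zeta|>v)<\infty$.** Lemma E.1 applies with $p=3$. Choose $v\to\infty$ so that $\lambda^3:=v^4\,\mathbf P(|\zeta|>v)\to\infty$, and set $n=\lceil v^2/\lambda\rceil$. Since $\lambda^3\le Cv$, we have $n\to\infty$. Moreover $v^2/m\to\infty$ and $n^2\,\mathbf P(|\zeta|>v)\ge\lambda$. By (13), $|I|=o_{\mathbf P}(m)$.

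It remains to bound $\|P\|_{\rm op}$. Put $h=\lceil4B\rceil+1$. For large $n$, at least $2m$ of our test matrices are supported on the first $h$ rows. Let $Z'$ be the corresponding $m\times2m$ submatrix of $Z$. Linear combinations of these test matrices have rank at most $h$, so the normalization of $P$ gives $\|PZ'\|_{\rm op}^2\le h$.

A $2m\times m$ matrix with i.i.d. entries from a fixed nonconstant law has smallest singular value at least $c\sqrt m$ with probability $1-o(1)$ (Tikhomirov, 2016). Hence $\|P\|_{\rm op}^2\le Ch/m$ for all normalized $P$. Both terms in Lemma E.1 tend to zero.

**Case 2: $\sup_vv^3\,\mathbf P(|\zeta|>v)=\infty$.** Choose $v\to\infty$ so that

$$w^3\,\mathbf P(|\zeta|>w)\le2v^3\,\mathbf P(|\zeta|>v)\qquad\text{for all }0<w\le v.$$

Set $n=\lceil\mathbf P(|\zeta|>v)^{-4/7}\rceil$. Rescale $\mathcal A$ so that the level $v$ becomes $n^{7/12}$, which does not affect $\delta_1^*$.

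The rescaled entries satisfy $\mathbf P(|\zeta|>w)\le Cw^{-3}$ for $w\le n^{7/12}$, so Lemma E.1 applies. We have $v^2/m\to\infty$ and $n^2\,\mathbf P(|\zeta|>v)\ge n^{1/4}$. By (13), $I$ is empty with probability $1-o(1)$. Lemma E.1 again gives $\sup_P\omega(P\mathcal A)\to0$ in probability. $\square$
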